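# A Short Analysis of the Kanzow–Steck Example for Augmented Lagrangian Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanzow and Steck used the problem $\min x$ s.t. $1-x^3\le 0$ to separate the standard augmented Lagrangian method from its modified (safeguarded) variant. For suitable parameters and an alternating choice of local minimizers of the subproblems, the standard method has feasible limit points, none of which is a KKT point, while the feasible iterates of the modified method converge to the solution. We give a short proof of this result, under the same assumptions, in which one identity handles both methods and no general convergence theorem is needed. The identity also yields the exact limit of the feasible iterates of the standard method.

## 1 Introduction

This note concerns the effect of multiplier safeguarding on the augmented Lagrangian method (ALM) for

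$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0. \tag{1}$$

The *standard ALM*, which originates in [5, 7], passes each multiplier estimate unchanged to the next subproblem. The *modified ALM* [1, 3] first replaces it by an element of a fixed bounded set. The main result of Kanzow and Steck [6] is a one-dimensional example in which this difference decides whether the feasible limit points are KKT points. The example is cited as a reason for safeguarding in [2, 4] and serves as a numerical test in [4].

The only proof known to us is the one in [6]; all comparisons and numbered references here are to the preprint version. That proof locates the iterates through the sign of the derivative of the augmented Lagrangian, first at $-1$ and $2$, and then uniformly on an auxiliary interval. These steps rely on selecting the largest or smallest local minimizer on a half-line. For the modified method, it then invokes two general convergence theorems [3, Thm. 6.2 and 6.3] and a constraint qualification.

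We avoid all of these steps by solving the multiplier update for the iterate. Along the odd indices $k$, this gives

$$x_{k+1}^3=1+\frac{u_k}{\rho_k}+o(1),$$

where $u_k$ is the multiplier passed to the subproblem and $\rho_k$ is the penalty parameter. The conclusion for each method then takes one line.

Several ingredients come from [6]: the example, the coercivity argument for existence, the bounds $\rho_{k-1}\le\lambda_k\le 3\rho_k$ for odd $k$, and the insight that $u_k/\rho_k$ is the decisive quantity. The relation $3x_k^2\lambda_k=1$ also appears there, as a bound on the multipliers with even index. Our contribution is to use it at every index to remove the positive part from the update, so that the iterates can be read off directly.

Section 2 states the two methods as a single algorithm. Section 3 contains the theorem, its proof, and a comparison with the computations in [6]. Section 4 closes with a brief discussion.

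**Notation:** We write $z_+=\max\{0,z\}$. All variables are scalars, so iteration indices are subscripts and numerical superscripts are powers. A prime denotes differentiation in $x$.

## 2 Preliminaries

Let $f,g:\mathbb R\to\mathbb R$ be continuously differentiable. For $\rho>0$ and $u\ge0$, the augmented Lagrangian of (1) and its derivative are

$$L_\rho(x,u)=f(x)+\frac\rho2\Big(g(x)+\frac u\rho\Big)_+^2,\qquad L_\rho'(x,u)=f'(x)+g'(x)\big(u+\rho g(x)\big)_+ . \tag{2}$$

As in the example of [6], the subproblems below are solved exactly.

**Algorithm 2.1.** *(Standard and modified ALM)*

*(S.0) Choose $x_0\in\mathbb R$, $\lambda_0\ge0$, $\rho_0>0$, $\gamma>1$, $\tau\in(0,1)$ and $u^{\max}\in[0,\infty]$. Put $k:=0$.*

*(S.1) Terminate if $(x_k,\lambda_k)$ satisfies the KKT conditions of (1).*

*(S.2) Put $u_k:=\min\{\lambda_k,u^{\max}\}$ and find $x_{k+1}$ with $L'_{\rho_k}(x_{k+1},u_k)=0$.*

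*(S.3) Put*

$$\lambda_{k+1}:=\big(u_k+\rho_kg(x_{k+1})\big)_+,\qquad V_{k+1}:=\big|\min\{-g(x_{k+1}),\,u_k/\rho_k\}\big|.$$

*Put $\rho_{k+1}:=\gamma\rho_k$ if $k\ge1$ and $V_{k+1}>\tau V_k$, and $\rho_{k+1}:=\rho_k$ otherwise.*

*(S.4) Increase $k$ by one and return to (S.1).*

The standard ALM is the case $u^{\max}=\infty$. The case $u^{\max}<\infty$ is the modified ALM with safeguarding by projection, as in [6, Section 3.2].

## 3 The Example

From now on, $f(x)=x$ and $g(x)=1-x^3$, so that (1) becomes

$$\min\ x\quad\text{s.t.}\quad 1-x^3\le0. \tag{3}$$

The feasible set is $[1,\infty)$, and the only KKT pair is $(1,1/3)$. Since $g'$ vanishes only at $0$, the linear independence constraint qualification (LICQ) holds at every feasible point.

We call an infinite run of Algorithm 2.1 *alternating* if $x_k<0$ for odd $k$ and $x_k>1$ for even $k\ge2$. The *selection rule* of [6] takes for $x_k$ the largest local minimizer of the subproblem in $(-\infty,0)$ when $k$ is odd, and the smallest one in $(1,\infty)$ when $k$ is even. The following theorem contains the results of [6, Sections 3.1 and 3.2].

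**Theorem 3.1.** *Apply Algorithm 2.1 to (3) with $\rho_0>1/3$, $0\le\lambda_0\le1/3$ and $u^{\max}>1/3$, where $(x_0,\lambda_0)$ is not already the KKT pair. Then the selection rule is well-defined and produces an alternating run. Moreover, every alternating run has the following properties.*

*(a) We have $x_k\in[-1,2]$ for all $k\ge1$ and $\rho_k\to\infty$. The odd iterates converge to the infeasible point $0$.*

*(b) For the standard ALM, the even iterates have at least one limit point, and all their limit points lie in $[(1+1/\gamma)^{1/3},2]$. These points are feasible and satisfy LICQ, but are not KKT points.*

*(c) For the modified ALM, the even iterates converge to the solution $1$.*

*Proof.* By (2) and (S.3), the stationarity condition in (S.2) reads $1-3x_k^2\lambda_k=0$. In particular $\lambda_k>0$, so the positive part in (S.3) can be dropped:

$$\frac1{3x_k^2}=\lambda_k=u_{k-1}+\rho_{k-1}(1-x_k^3)\qquad(k\ge1). \tag{4}$$

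Since $u_{k-1}\ge0$ and $\rho_{k-1}\ge\rho_0>1/3$, this identity gives

$$x_k<0\quad\Longrightarrow\quad \lambda_k>\rho_{k-1}>\frac13\quad\text{and}\quad x_k^2<\frac1{3\rho_{k-1}}<1. \tag{5}$$

At the index $k+1$, it gives

$$x_{k+1}>1\quad\Longrightarrow\quad 0<\lambda_{k+1}<\frac13\quad\text{and}\quad x_{k+1}^3=1+\frac{u_k-\lambda_{k+1}}{\rho_k}. \tag{6}$$

*Existence.* The function $L_\rho(\cdot,u)$ is coercive, being at least $x$ for $x\ge0$ and a polynomial with leading term $\rho x^6/2$ for $x\le0$. Its derivative equals $1$ at $0$ and $1-3u$ at $1$. Its minimum over $(-\infty,0]$ is therefore attained in the interior, and so is its minimum over $[1,\infty)$ when $u>1/3$. By (5), we do have $u_k>1/3$ after each negative iterate. Largest and smallest local minimizers exist because the stationary points are roots of the quintic $3x^2(u+\rho(1-x^3))-1$. Finally, the run never terminates, since $x_k\ne1$ for $k\ge1$.

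*Part (a).* Consider any alternating run. For the rest of the proof, $k$ ranges over the odd integers.

We have $V_k=1-x_k^3>1$. If the penalty parameter were increased only finitely often, the sequence $(V_j)$ would tend to zero geometrically. Hence $\rho_j\to\infty$, and (5) shows that $x_k\in(-1,0)$ and $x_k\to0$.

Next, $u_{k-1}\le\lambda_{k-1}\le1/3$ by (6), or by assumption if $k=1$. Thus (4) gives $u_k\le\lambda_k\le\frac13+2\rho_{k-1}<3\rho_k$, and (6) gives $x_{k+1}^3<4$. This proves (a).

Since $\rho_k\to\infty$, we also obtain from (6) that

$$x_{k+1}^3=1+\frac{u_k}{\rho_k}+o(1). \tag{7}$$

It remains to insert the two choices of $u_k$.

### 3.1 The Standard Method

Here $u_k=\lambda_k$, so (5) gives $u_k/\rho_k>\rho_{k-1}/\rho_k\ge1/\gamma$. By (7), $\liminf x_{k+1}^3\ge1+1/\gamma$, which together with (a) proves (b).

### 3.2 The Modified Method

Here $0\le u_k/\rho_k\le u^{\max}/\rho_k\to0$. By (7), $x_{k+1}\to1$. This proves (c) and completes the proof of Theorem 3.1. □

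### 3.3 Complements and Numerical Values

The two statements below are not needed for Theorem 3.1. The first identifies the limit in (b). In [6], the even iterates are shown to exceed $(1+1/(2\gamma))^{1/3}$ eventually, and their convergence is only observed numerically.

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, every alternating run of the standard ALM satisfies $\lambda_k/\rho_k\to1/\gamma$ and $x_{k+1}\to(1+1/\gamma)^{1/3}$ along the odd indices $k$.*

*Proof.* Let $k$ be odd. Dividing (4) by $\rho_{k-1}$ and using (a) and $0\le u_{k-1}\le1/3$, we get $\lambda_k/\rho_{k-1}\to1$. Both entries of the minimum defining $V_{k+1}$ are positive, so $V_{k+1}\le\lambda_k/\rho_k\le\lambda_k/\rho_{k-1}$. Hence $\tau V_{k+1}<1<V_{k+2}$ for large $k$. It follows that $\rho_k=\gamma\rho_{k-1}$ for all large odd $k$. Thus $\lambda_k/\rho_k\to1/\gamma$, and (7) gives the second limit. □

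For $\gamma=2$, the two limits are $1/2$ and $(3/2)^{1/3}=1.144714\ldots$, which are the values seen in [6, Section 3.3]. Formula (6) also reproduces the data for the modified method. For instance, with $u_{21}=10^4$ and $\rho_{21}=2^{18}$, it gives $x_{22}=1.012557$ to six decimals, as in [6, Table 1].

**Remark 3.3.** In [6], the condition $\lambda_0\ge0$ is implicit in the domain of $L_\rho$. Nothing is lost by imposing it. The modified ALM would project a negative $\lambda_0$ to $0$. For the standard ALM with $\lambda_0<0$, identity (4) still holds, and in any alternating run it gives

$$\lambda_1=\frac1{3x_2^2}+\rho_1(x_2^3-1)>\frac{x_2^{-2}+x_2^2-1}{3}\ge\frac13 .$$

Hence $x_1>-1$. This is all that the proofs of (a) and (b) need from (5) at $k=1$, so both remain true whenever an alternating run exists.

## 4 Final Remarks

The behaviour of both methods on the example follows from the single identity (4). Once existence is settled, the argument uses only that the iterates are stationary and alternate between the two half-lines. As pointed out in [6], part (b) shows that the KKT results for the standard ALM [6, Thm. 2.3 and 2.4] fail if convergence of the whole sequence is weakened to convergence of a subsequence.

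The derivation of (7) uses no property of $(u_k)$ except nonnegativity. Consequently, for any choice of $u_k\ge0$ in (S.2), the even iterates of an alternating run on (3) with $\rho_0>1/3$ converge to the solution if and only if $u_k/\rho_k\to0$ along the odd indices. The elastic safeguards of [2, 4] are designed to make this quotient vanish as $\rho_k\to\infty$. For alternating runs on (3), its vanishing along the odd indices is therefore necessary as well as sufficient.
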